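# Frozen Skill Libraries: Optimal Candidate Budgets for Matching Relearning under Execution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a frozen skill library adapts to a changed environment by choosing among a few stored candidates at each page. We ask how many candidates it needs to do as well as an agent that relearns everything. We study arbitrary stochastic finite-horizon MDPs in which a shift blocks some actions. The required budget is bounded independently of the numbers of states and actions, and we determine its exponent in the horizon $H$ at every sufficiently small fixed accuracy. Against $k$ blockers that persist through the episode, the budget is $\Theta(H^k)$. Against $k$ blockers that each act at one stage, it is $H^{k-1+o(1)}$. Against blockers that arise independently across stages, in bounded expected number, it is $H^{o(1)}$. The second result follows from a general law: for every prescribed set of blocking times, the optimal budget equals the size of its largest antichain, up to a factor $H^{o(1)}$.

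## 1 Introduction

Learned skills can stop being executable when a website changes. Chen, Zhou and Li (2026) measure this effect with SkillShift-Bench. They recover part of the loss with MPCR, an executor that keeps the library frozen and reranks two candidates per step. They also report that larger budgets help under Execution Shift, and that reranking can outperform a library relearned in the target environment.

Their theory leaves these observations unexplained. It bounds the dynamic regret of SWOP, a learner that uses the entire action domain, and the bound grows polynomially with the numbers of states and actions. It does not say whether a short list, fixed before the shift, still contains a good way to finish the task. No reranker can succeed unless it does.

We determine how long the list must be. The benchmark is the optimal policy of the shifted environment with every surviving action at its disposal, which no relearning procedure can beat. The difficulty is that the best action at a page can depend on blockers far downstream. Small losses from shortening each list can also add up along a trajectory.

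This paper makes three contributions.

- We prove a width law for transient blockers. Up to a factor $H^{o(1)}$, the optimal budget depends only on the partial order of the possible blocking times.
- We show that $H^{o(1)}$ candidates match relearning in expectation when the blockers have bounded expected number and are independent, or boundedly dependent, across stages.
- We determine the budget for persistent blockers up to a constant factor. We also show that an executor can attain the library's value while seeing only current-page feasibility.

## 2 Related Work

### 2.1 Policy reuse and nonstationary decision making

Successor features combine stored policies state by state (Barreto et al., 2017), and suitable policy sets transfer optimally across linear rewards (Alegre et al., 2022). Dynamic-regret analyses allow the transitions to change, but learn over the full action domain (Cheung et al., 2020; Mao et al., 2021; Chen et al., 2026). We ask how much of that domain can be discarded before the change is known.

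### 2.2 Planning with unavailable actions

Stochastic action sets model actions that are available at random (Boutilier et al., 2018), and have a robust counterpart (Farhi, 2026). Mannor et al. (2012) plan against a bounded number of deviations from a nominal model. These works seek one good policy under uncertainty. A library in our sense must compete with the separate optimum of each realized shift.

### 2.3 Fault-tolerant subgraphs

The closest results concern deterministic graphs. Keeping $2^k$ edges per vertex preserves single-source reachability under $k$ failures (Baswana et al., 2018). A subgraph of near-linear size preserves approximate single-source distances under one failure (Baswana et al., 2020). Exact weighted distances require dense subgraphs (Bodwin et al., 2017). These results do not cover stochastic transitions, under which one action commits the agent to several routes at once. Our lower bound for transient blockers uses exactly this feature.

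### 2.4 Combinatorial tools

Our exchange lemma is a stochastic, ordered analogue of the anti-isolation lemma for graph cuts (see Pilipczuk and Wahlström, 2018). Its proof uses the selection argument of Erdős and Rado (1952). Repeatedly sampling violated constraints is an idea of Clarkson (1995). The bounds for persistent blockers adapt standard arguments for representative sets (Bollobás, 1965; Monien, 1985). The width of random orders was studied by Brightwell (1992), and we prove the weak estimate that we need.

## 3 Frozen-Library Transfer: Problem Design

### 3.1 Transfer Setting

An environment has a finite set of pages $\Xi$, finite action sets $\Omega(\xi)$, transition kernels $P_1,\dots,P_H$, and an initial distribution $\mu$. A *state* is a pair $s=(h,\xi)$. At stage $H+1$ the agent receives a payoff $g(s)\in[0,1]$, such as the indicator of task success. It may give up at any time and receive $0$.

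A *candidate* is a state–action pair. A *library* $L$ is a set of candidates, and its *budget* is the largest number of candidates that it holds at one state. A *shift* $F$ is a set of blocked candidates, called blockers. The library may depend on the source environment, but it is chosen before $F$.

Let $V_F^L(s)$ be the optimal expected payoff from $s$ using only $L\setminus F$. Let $V_F(s)$ be the same quantity when $L$ contains every candidate. For a distribution $x$ on states, $V(x)$ denotes the mean of $V$ under $x$. The *relearning gap* is

$$\mathrm{gap}_L(F)=V_F(\mu)-V_F^L(\mu)\ge 0.$$

### 3.2 Blocking Regimes

We study three idealized regimes, suggested by the injection schedules of SkillShift-Bench.

**Transient blockers.** The shift consists of $k$ candidates, so each blocker acts at one stage. Its *profile* is the nondecreasing list of these $k$ stages. We order profiles coordinatewise. The *width* $w(\mathcal T)$ of a set of profiles is the size of its largest antichain.

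**Persistent blockers.** At most $k$ page–action pairs are blocked at every stage.

**Random blockers.** The shift is drawn from a known distribution. Its *total correlation* is the KL divergence of this distribution from the product of its stage marginals. This quantity is zero when different stages are independent, whatever the dependence within a stage.

### 3.3 Optimal Candidate Budgets

Let $N(\mathcal T,\varepsilon)$ be the least $N$ such that every environment of horizon $H$ has a library of budget at most $N$ with $\mathrm{gap}_L(F)\le\varepsilon$ for all shifts with profile in $\mathcal T$. Define $N_{\rm pers}(k,\varepsilon)$ likewise for persistent blockers. Neither definition restricts the numbers of pages and actions.

Throughout, $H\ge16$ and

$$\psi(n)=(\ln n)^{2/3}(\ln\ln n)^{1/3}.$$

Thus $e^{C\psi(H)}=H^{o(1)}$ for every constant $C$.

## 4 Library Construction by Exchange and Thinning

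### 4.1 Exchanging Plans between Shifts

Take many shifts whose blockers occur progressively later, each with its own plan. We show that one shift can start with another's plan at little cost.

The borrowed plan may run into the borrower's blockers. For a suitable borrower, however, it almost always passes the location of an earlier shift's blocker first. A pigeonhole argument makes the two shifts' values nearly equal at those locations. The borrower can therefore return to its own optimal policy there.

### 4.2 Controlling Accumulated Loss

Applying this exchange at every state would incur its error $H$ times. We instead divide time into blocks at $d$ scales, and thin the candidates in each block through $d$ rounds of sampling. The error is then incurred only $O(kd^2)$ times. Taking $d$ near $(\ln H)^{1/3}$ gives the overhead $e^{C\psi(H)}$.

The construction relies on choosing among candidates at each step. To see why this matters, consider a line of stages where a direct action always proceeds and a detour proceeds with probability $1/2$. If $k$ direct actions are blocked, the optimum is $2^{-k}$. A deterministic policy comes within $\varepsilon<2^{-k-1}$ of it only by detouring at exactly those stages. Choosing one stored deterministic policy per episode thus requires $\binom Hk$ policies, although two candidates per state suffice.

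## 5 Results

### 5.1 RQ1: How Many Candidates Are Needed against Worst-Case Blockers?

**Theorem 1 (Width law).** *Fix $k\ge1$ and $0<\varepsilon<1/k$. There is $C=C(k,\varepsilon)$ such that, for every $H$ and every nonempty set $\mathcal T$ of profiles of length $k$,*

$$w(\mathcal T)\ \le\ N(\mathcal T,\varepsilon)\ \le\ w(\mathcal T)\,e^{C\psi(H)}.$$

*The upper bound holds for every $\varepsilon\in(0,1)$.*

Only the timing of the blockers is restricted here. They may fall on any pages and any actions.

**Corollary 2.** *Fix $k$ and $\varepsilon<1/k$. Suppose that the $k$ transient blockers fall within $\ell\le H$ consecutive stages, at an unknown position. Then the optimal budget is $\ell^{k-1}H^{o(1)}$. In particular, it is $H^{o(1)}$ for a single blocker or simultaneous blockers, and $H^{k-1+o(1)}$ for unrestricted blockers.*

Persistence raises the exponent by exactly one.

**Theorem 3 (Persistent blockers).** *Let $0<\varepsilon\le1/2$ and $n=\lflo\lfloor H/2\rfloor/(4\varepsilon)\rfloor>k\ge1$. Then*

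$$\tfrac12\binom nk< N_{\rm pers}(k,\varepsilon)\le 2(kH/\varepsilon)^k.$$

*Hence $N_{\rm pers}(k,\varepsilon)=\Theta_k((H/\varepsilon)^k)$.*

### 5.2 RQ2: Does Randomness Remove the Polynomial Cost?

Random blockers can realize every profile, so Theorem 1 alone gives a polynomial budget. A much smaller budget suffices.

**Theorem 4 (Random blockers).** *Fix $\lambda\ge1$, $\kappa\ge0$ and $\varepsilon\in(0,1)$. There is $C=C(\lambda,\kappa,\varepsilon)$ with the following property. For every environment and every random shift with $\mathbb E|F|\le\lambda$ and total correlation at most $\kappa$, some library of budget at most $e^{C\psi(H)}$ satisfies*

$$\mathbb E\,\mathrm{gap}_L(F)\le\varepsilon.$$

The dependence condition cannot be dropped. Under the uniform distribution on the hard shifts of Theorem 1, a library of budget $N$ has expected gap at least $(1-N/w(\mathcal T))/k$.

### 5.3 RQ3: Is Current-Page Evidence Enough to Use the Library?

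The value $V_F^L$ assumes that the shift is known. Discovering it has a bounded cost.

**Proposition 5.** *Suppose that a shift with $k$ blockers stays fixed for $K$ episodes. An executor that knows the source model, uses only $L$, and observes feasibility only at the current page can obtain expected total payoff at least*

$$K\,V_F(\mu)-K\,\mathrm{gap}_L(F)-k.$$

Appendix A contains all proofs.

## 6 Conclusion

A frozen library can match relearning with a budget independent of the numbers of pages and actions. For transient blockers, the only source of polynomial growth in the horizon is a large family of shifts with incomparable timing. Persistent, transient and independent blockers have horizon exponents $k$, $k-1$ and $0$.

## Limitations

The results are asymptotic in $H$, and their constants are large, especially in Theorem 4. They do not prescribe a numerical budget for MPCR or analyze its language-model ranker. We do not know whether the factor $e^{C\psi(H)}$ can be replaced by a constant. The construction assumes a known source model and an unregularized terminal payoff. Shifts remove actions, and $k$ or $\lambda$ counts blockers over the whole environment.

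## A Analysis of Frozen Libraries

### A.1 Conventions and Proof Roadmap

Optimal policies are chosen deterministic, Markov, and optimal from every state. A distribution on states may have mass below one. The missing mass has given up and has value zero.

Start from $x$, follow any history-dependent policy within $L\setminus F$, and let $z$ be the state at a stopping time. The Bellman equations give

$$V_F^L(x)\ge\mathbb E\,V_F^L(z), \tag{1}$$

with equality for an optimal policy.

Write $F\preceq F'$ if $|F|=|F'|$ and the profile of $F$ is coordinatewise at most that of $F'$. A *chain* is a family or sequence of pairwise comparable shifts.

We use three standard facts.

- **Dilworth.** A finite poset of width $w$ is a union of $w$ chains.
- **Turán.** A graph with $v$ vertices and at most $\theta v$ edges has an independent set of size at least $v/(2\theta+1)$.
- **Chernoff.** A sum $X$ of independent Bernoulli variables satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

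Lemma A.1 exchanges plans within a chain. Lemma A.2 uses it to thin a stretch of stages without blockers. Proposition A.3 joins these stretches. Lemma A.4 removes the dependence on the numbers of states and actions. The theorems follow in Sections A.6–A.8.

### A.2 The Exchange Lemma

For $k\ge1$ and $\delta\in(0,1]$, put

$$b=\lceil3/\delta\rceil,\qquad q=\lceil3k/\delta\rceil+1,\qquad m(k,\delta)=b\,(2b^k)^q.$$

Then $\ln m(k,\delta)=O(k^2\delta^{-1}\ln(4/\delta))$.

**Lemma A.1 (Exchange).** *Let $L$ be any library and let $m=m(k,\delta)$. Let $F_1,\dots,F_m$ be a chain of shifts of size at most $k$, and let $x_1,\dots,x_m$ be distributions on states. Then there are $i\ne j$ with*

$$V^L_{F_i}(x_j)\ge V^L_{F_i}(x_i)-\delta.$$

*Proof.* Write $V_i=V_{F_i}^L$ and assume $F_1\preceq\dots\preceq F_m$. Let $s_i^c$ be the state of the $c$-th blocker of $F_i$, in order of stage. Divide $[0,1]$ into $b$ intervals of length at most $\delta/3$.

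Keep at least $m/b$ indices whose values $V_i(x_i)$ lie in one interval. Then repeat the following step. Select and remove the smallest remaining index $l$. Classify each other remaining index $j$ by the intervals containing the numbers $V_j(s_l^c)$, and keep the largest class.

From $v\ge2$ indices, this step leaves at least $v/(2b^k)$. We can therefore select $q$ indices, which we relabel $1,\dots,q$. They satisfy

$$|V_i(s_l^c)-V_q(s_l^c)|\le\delta/3\qquad\text{for all } l<i\le q\text{ and all }c. \tag{2}$$

Run an optimal policy for $V_q$ from $x_q$. Let $E_i^c$ be the event that it visits $s_i^c$ and visits no $s_l^c$ with $l<i$. For fixed $c$, these events are disjoint. Hence some $i<q$ satisfies

$$\Pr\Big(\bigcup_cE_i^c\Big)\le\frac{k}{q-1}\le\frac\delta3.$$

Let $Y=\{s_l^c:l<i,\ \text{all }c\}$ and $Y'=\{s_i^c:\text{all }c\}$. Stop at the first state $z$ in $Y\cup Y'$, or when the episode ends. No action is taken in $Y'$ before this time, so the stopped policy is also legal under $F_i$. By (1),

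$$V_i(x_q)\ge\mathbb E\,V_i(z),\qquad V_q(x_q)=\mathbb E\,V_q(z).$$

If the episode has ended, the two values agree. If $z\in Y$, they differ by at most $\delta/3$, by (2).

Otherwise $z=s_i^c\notin Y$ for some $c$. Each $s_l^c$ with $l<i$ has stage at most that of $z$, because the shifts form a chain. It has not been visited up to and including $z$, so it is never visited. Thus $E_i^c$ holds.

Combining the cases gives

$$V_i(x_q)\ge V_q(x_q)-2\delta/3\ge V_i(x_i)-\delta.\qquad\square$$

### A.3 Thinning a Stretch without Blockers

Fix a library $L$, an interval $I$ of stages, and a chain $\mathcal F$ of shifts of size at most $k$ that have no blocker in $I$. Call the stage after $I$ the *exit stage*.

For a set $A$ of candidates in $I$, let $U_F^A(s)$ be the optimal value when the agent uses $A$ during $I$ and receives $V_F^L$ at the exit stage. Let $\Phi_F(s)$ be this value when all candidates in $I$ are allowed.

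**Lemma A.2 (Thinning).** *Let $\delta\in(0,1]$, and let $d,B,n$ be positive integers with $\max(|\mathcal F|,H)\le n<B^d$. Put $m=m(k,\delta)$ and $u=(d+1)\ln(3n^2/\delta)$. There is a random set $A$ of candidates in $I$, always of budget at most $18dmBu$, such that*

$$\mathbb E\,U_F^A(s)\ge\Phi_F(s)-(2d+1)\delta$$

*for every $F\in\mathcal F$ and every state $s$ in $I$.*

*Proof.* Fix an optimal policy $\pi_F$ for each $\Phi_F$. We build $\emptyset=A_0\subseteq\dots\subseteq A_d=A$. Define

$$\mathcal B_p(s)=\{F\in\mathcal F:\ U_F^{A_p}(s)<\Phi_F(s)-2p\delta\}.$$

This set is empty at the exit stage. Call $s$ *$p$-good* if $|\mathcal B_p(s)|<B^{d-p}$. Let $\eta_p$ be the maximum over $s$ of the probability that $s$ is not $p$-good. Then $\eta_0=0$.

*One round.* Given $A_p$, put $\theta=B^{d-p-1}/(3m)$. Sample each shift of $\mathcal F$ independently with probability $\min(1,u/\theta)$. The same sample is used at all states.

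Call a state $z$ *open* if it is $p$-good and at most $18mBu$ sampled shifts lie in $\mathcal B_p(z)$. At each open $z$, add the action $\pi_F(z)$ for every sampled $F\in\mathcal B_p(z)$. This defines $A_{p+1}$ and gives the budget bound.

At a $p$-good state, the expected number of sampled members of $\mathcal B_p(z)$ is at most $3mBu$. Chernoff's bound therefore gives

$$\Pr(z\text{ is not open})\le\eta_p+e^{-u}. \tag{3}$$

*Plans from a fixed state.* Fix $s$ and condition on $A_p$. Let $\tau_F$ follow $\pi_F$ from $s$ until the first state $z$ with $F\notin\mathcal B_p(z)$. From there it follows an optimal policy for $U_F^{A_p}$. Let $x_F$ be its distribution at the exit stage. Optimality of $\pi_F$ gives

$$V_F^L(x_F)\ge\Phi_F(s)-2p\delta. \tag{4}$$

Say that $F'$ *serves* $F$ if $V_F^L(x_{F'})\ge V_F^L(x_F)-\delta$. This relation does not depend on the new sample. Let $\mathcal R$ consist of the shifts with fewer than $\theta$ servers.

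If $\theta<1$, then $\mathcal R$ is empty, since each shift serves itself. Otherwise, join two members of $\mathcal R$ when either serves the other. This graph has at most $\theta|\mathcal R|$ edges. By Lemma A.1, it has no independent set of size $m$. Turán's bound gives $|\mathcal R|<m(2\theta+1)\le3m\theta$. In both cases,

$$|\mathcal R|<B^{d-p-1}. \tag{5}$$

*Progress.* Consider two events.

1. Every shift outside $\mathcal R$ has a sampled server.
2. For every $F'\in\mathcal F$, the trajectory of $\pi_{F'}$ from $s$ meets a state that is not open with probability at most $\delta$.

The first fails with probability at most $ne^{-u}$. For the second, recall that the policies $\pi_{F'}$ were fixed before all sampling. Sum (3) along their trajectories and over $F'$, and apply Markov's inequality. The second event fails with probability at most $(n^2/\delta)(\eta_p+e^{-u})$.

Suppose both events hold. Take $F\notin\mathcal R$ and a sampled server $F'$. Run $\tau_{F'}$, giving up if it needs a candidate outside $A_{p+1}$. This can happen only while it follows $\pi_{F'}$, at a state that is not open. There are no blockers in $I$, so (4) gives

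$$U_F^{A_{p+1}}(s)\ge V_F^L(x_{F'})-\delta\ge\Phi_F(s)-2(p+1)\delta.$$

Thus $\mathcal B_{p+1}(s)\subseteq\mathcal R$, and $s$ is $(p+1)$-good by (5). It follows that

$$\eta_{p+1}\le(n^2/\delta)(\eta_p+2e^{-u}).$$

By induction, $\eta_p\le(3n^2/\delta)^pe^{-u}$, so $\eta_d\le\delta$. A $d$-good state has $\mathcal B_d(s)=\emptyset$. Since values lie in $[0,1]$, the lemma follows. $\square$

### A.4 A Library for One Chain

**Proposition A.3.** *Fix $k$ and $\varepsilon\in(0,1)$. Let $\mathcal F$ be a chain of shifts of size at most $k$, and let $n\ge\max(|\mathcal F|,2H)$ be an integer. There is a random library $L$, always of budget at most $e^{C\psi(n)}$ with $C=C(k,\varepsilon)$, such that*

$$\mathbb E\,V_F^L(s)\ge V_F(s)-\varepsilon$$

*for every state $s$ and every $F\in\mathcal F$. The same holds for any horizon shorter than $H$.*

*Proof.* After each candidate, insert an intermediate state whose only action performs the original transition. Move each blocker to the corresponding new action. Choosing a blocked candidate now has the same value as giving up. The values and the order of shifts are unchanged, and the horizon is at most $n$. At a stage containing a blocker, every state now has just one action. Let $L_0$ consist of all the inserted actions.

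Let $d\ge1$ and $B=\lfloor n^{1/d}\rfloor+1$. Place the stages, in order, at the first leaves of a complete $B$-ary tree of depth $d$. A *block* is the set of stages below a consecutive run of siblings. Each stage lies in at most $dB^2$ blocks. Each interval of stages is a disjoint union of at most $2d$ blocks, with at most two from each level.

Call a block *clean* for $F$ if it contains no blocker of $F$. From any stage onward, time splits into stages with blockers and at most $R=2d(k+1)$ clean blocks. Put

$$\delta=\frac{\varepsilon}{R(2d+1)}.$$

For $r=1,\dots,R$, construct $L_r$ as follows. For every block $I$, apply Lemma A.2 to $L_{r-1}$ and the shifts for which $I$ is clean, using fresh randomness. Add all the resulting candidates to $L_{r-1}$.

We claim that if the time from $s$ onward has such a splitting with at most $r$ clean blocks, then

$$\mathbb E\,V_F^{L_r}(s)\ge V_F(s)-r(2d+1)\delta. \tag{6}$$

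We use backward induction on the stage of $s$. The claim is immediate at the final stage. If the first piece is a stage with a blocker, the only action at $s$ lies in $L_0$. Either it is blocked and both values are zero, or (6) follows by averaging over the next state.

Suppose instead that the first piece is a clean block. Let $x$ be the exit distribution from this block of an optimal policy for $V_F$. This distribution does not depend on the sampling, and $V_F(x)=V_F(s)$. In the application of Lemma A.2 in round $r$, we have

$$V_F^{L_r}(s)\ge U_F^A(s),\qquad \Phi_F(s)\ge V_F^{L_{r-1}}(x).$$

Taking expectations and applying the induction hypothesis at the exit stage proves (6).

Take $L=L_R$, restricted to the original candidates. Its budget is at most $R\cdot dB^2\cdot18dmBu$. Since $1/\delta=O_{k,\varepsilon}(d^2)$, the logarithm of this bound is

$$O_{k,\varepsilon}\Big(\frac{\ln n}{d}+d^2\ln(2d)+\ln\ln n\Big).$$

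Choosing $d=\lceil(\ln n/\ln\ln n)^{1/3}\rceil$ makes it $O_{k,\varepsilon}(\psi(n))$. $\square$

### A.5 Removing the Dependence on States and Actions

**Lemma A.4 (Localization).** *Fix $k$ and $\varepsilon\in(0,1)$, and suppose that a library $L(Z)$ is assigned to each set $Z$ of candidates. There are sets $Z_0,\dots,Z_k$, each of size at most $H^{C(k,\varepsilon)}$, such that $L=\bigcup_{r=0}^kL(Z_r)$ satisfies*

$$\mathrm{gap}_L(F)\le\varepsilon+\max_{0\le r\le k}\mathrm{gap}_{L(Z_r)}(F\cap Z_r)\qquad\text{whenever }|F|\le k.$$

*Proof.* Let $Z_0=\emptyset$. For every $E\subseteq Z_r$ with $|E|\le k$, fix an optimal policy for $V_E^{L(Z_r)}$, started from $\mu$. Form $Z_{r+1}$ by adding to $Z_r$ every candidate that one of these policies uses with probability greater than $\varepsilon/k$.

A trajectory uses at most $H$ candidates, so each policy contributes at most $kH/\varepsilon$. Hence

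$$|Z_{r+1}|+1\le(|Z_r|+1)^k(1+kH/\varepsilon),$$

which gives the size bound.

If $|F|\le k$, then $F$ misses $Z_{r+1}\setminus Z_r$ for some $0\le r\le k$. Put $E=F\cap Z_r$. The policy fixed for $E$ in round $r$ avoids $E$, and it uses each member of $F\setminus E$ with probability at most $\varepsilon/k$. Giving up in that event shows that

$$V_F^L(\mu)\ge V_E^{L(Z_r)}(\mu)-\varepsilon.$$

Finally, $V_F(\mu)\le V_E(\mu)$. $\square$

### A.6 Proofs of Theorem 1 and Corollary 2

**Upper bound.** Partition $\mathcal T$ into $w=w(\mathcal T)$ chains. Fix a set $Z$ of candidates, and list the members of each allowed shift $F$ in order of stage. Group the shifts by the chain containing their profile and by the positions in this list that belong to $Z$. There are at most $2^kw$ groups. Within a group, the sets $F\cap Z$ form a chain with at most $M=(|Z|+1)^k$ members.

Apply Proposition A.3 to each such chain with accuracy $\varepsilon/4$. For each member, the gap is nonnegative and has mean at most $\varepsilon/4$. It therefore exceeds $\varepsilon/2$ with probability at most $1/2$. With positive probability, the union of $\lfloor\log_2M\rfloor+1$ independent libraries has gap at most $\varepsilon/2$ for all members.

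Let $L(Z)$ combine one such union from each group. Apply Lemma A.4 with accuracy $\varepsilon/2$. The resulting library has gap at most $\varepsilon$ for every allowed shift. Only sets $Z$ of size $H^{O_{k,\varepsilon}(1)}$ are used, so its budget is at most $w\,e^{C\psi(H)}$.

**Lower bound.** Let $\mathcal A\subseteq\mathcal T$ be an antichain of size $w$. Build $k$ disjoint lanes. Each has one action per stage and leads to payoff $1$.

The initial page has an action $\omega_a$ for every $a\in\mathcal A$. This action draws $c\in\{1,\dots,k\}$ uniformly. It then sends the agent along a private corridor that joins lane $c$ at stage $a_c+1$.

For $b\in\mathcal A$, let $F_b$ block lane $c$ at stage $b_c$, for every $c$. Its profile is $b$. Under this shift, the value of $\omega_a$ is

$$\frac1k\,\big|\{c:a_c\ge b_c\}\big|.$$

This equals $1$ when $a=b$. Otherwise it is at most $1-1/k$, since $\mathcal A$ is an antichain. A library with all gaps below $1/k$ must keep all $w$ initial actions. $\square$

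**Proof of Corollary 2.** For a profile $t$, fixing the offsets $t_c-t_1$ partitions the allowed profiles into at most $\ell^{k-1}$ chains. Conversely, at least $\ell^k/k!$ profiles lie in $\{1,\dots,\ell\}^k$. Their coordinate sums take at most $k\ell$ values, and distinct profiles with equal sums are incomparable. The width is therefore $\Theta_k(\ell^{k-1})$, and Theorem 1 applies. $\square$

### A.7 Proof of Theorem 4

Call a shift *$k$-simple* if it has at most $k$ blockers, all at one stage. We first show that a bounded sample of independent futures supplies a good plan for most futures.

**Lemma A.5 (Sampling the future).** *Divide the stages into $J$ consecutive windows. Let $G$ be a union of independent random $k$-simple shifts, one in each window. For $\delta,\beta\in(0,1)$ there is $n=n(k,J,\delta,\beta)$ with the following property. For every map $x(\cdot)$ from shifts to distributions on states, and independent copies $G^1,\dots,G^n$ of $G$,*

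$$\Pr\Big(\max_{a\le n}V_G(x(G^a))<V_G(x(G))-\delta\Big)\le\beta.$$

*Proof.* We cover the $v=n+1$ samples $G,G^1,\dots,G^n$ by few chains.

The *type* of a sample is its vector of blocker counts in the windows. There are at most $(k+1)^J$ types. Given the type, the occupied stages in different windows are independent. We may thus generate them as nondecreasing functions of the respective coordinates of a uniform point in $[0,1]^J$, drawn independently of the type. Samples with equal types and comparable points are comparable shifts.

Divide the cube into $T^J$ equal cells. These form at most $JT^{J-1}$ diagonals in direction $(1,\dots,1)$, each with at most $T$ cells. Points in distinct cells of one diagonal are comparable. The samples of one type on one diagonal can therefore be covered by as many chains as their largest cell count.

For a type of probability $p$, each cell count has mean $vp/T^J$ and standard deviation at most $\sqrt v$. The expected maximum on a diagonal is at most $vp/T^J+T\sqrt v$. Summing over diagonals and types, the expected number of chains is at most

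$$Jv/T+(k+1)^JJT^J\sqrt v.$$

Call a sample *unserved* if the event in the lemma holds for it relative to the other $n$ samples. By Lemma A.1, each chain contains fewer than $m=m(kJ,\delta)$ unserved samples. By exchangeability, the probability in the lemma is at most

$$m\big(J/T+(k+1)^JJT^J/\sqrt v\big).$$

Choose $T$ large, and then $n$ large. $\square$

**Proposition A.6.** *Fix $\lambda\ge1$ and $\varepsilon\in(0,1)$. Let $Z$ be a set of candidates, and let $F\subseteq Z$ be independent across stages with $\mathbb E|F|\le\lambda$. Some library of budget at most $e^{C\psi(|Z|+H)}$, with $C=C(\lambda,\varepsilon)$, has expected gap at most $4\varepsilon$.*

*Proof.* *Windows.* Let $\lambda_h$ be the expected number of blockers at stage $h$. Put $\eta=\varepsilon/\lambda$ and $k=\lceil\lambda/\varepsilon\rceil$.

Cut the stages greedily into consecutive windows. Each is either a single stage with $\lambda_h>\eta$, or a maximal run with $\sum\lambda_h\le\eta$. Two consecutive windows have total mass above $\eta$, so there are $J\le2\lambda/\eta+1$ windows.

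Let $E_j$ be the part of $F$ in window $j$. By independence, the probability that some window has blockers at two different stages is at most $\eta\lambda=\varepsilon$. Also $\Pr(|F|>k)\le\varepsilon$.

Replace each $E_j$ that is not $k$-simple by the empty set. This preserves independence between windows and changes $F$ with probability at most $2\varepsilon$. It suffices to obtain expected gap $2\varepsilon$ for the modified shift. Write $G_j=E_{j+1}\cup\dots\cup E_J$.

*Invariant.* We construct the library one window at a time. Before window $j$, we maintain a list $X_j$ of $S_j$ distributions on its first stage, with three properties.

- The list is a function of $E_1,\dots,E_{j-1}$ only.
- Each entry is reachable from $\mu$ within the library built so far, avoiding these blockers.
- The number $S_j$ is nonrandom and bounded in terms of $\lambda$ and $\varepsilon$.

Start with $X_1=(\mu)$, and put

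$$W_j=\mathbb E\max_{x\in X_j}V_{G_{j-1}}(x).$$

Then $W_1=\mathbb E\,V_F(\mu)$. The final list $X_{J+1}$ lies on stage $H+1$, so $W_{J+1}\le\mathbb E\,V_F^L(\mu)$.

*One window.* Set $\delta=\varepsilon/J$ and $\beta=\varepsilon/(2JS_j)$. The $k$-simple subsets of $Z$ in window $j$ form at most $k+1$ chains, one for each size. Each chain has at most $(|Z|+1)^k$ members.

For every possible value $G'$ of $G_j$, regard the window as an environment with terminal payoff $V_{G'}$. Apply Proposition A.3 to these chains with accuracy $\beta$. Let $A(G')$ be the union of the resulting random libraries, drawn independently of $F$.

Let $y(x,E,G')$ be the exit distribution of an optimal policy for this window environment that starts from $x$ and uses $A(G')\setminus E$. For every $x$, $G'$ and every such subset $E$, the difference

$$V_{E\cup G'}(x)-V_{G'}\big(y(x,E,G')\big) \tag{7}$$

is nonnegative and has mean at most $\beta$.

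Draw $n=n(k,J,\delta,\beta)$ independent copies $G^1,\dots,G^n$ of $G_j$. Use $\bigcup_aA(G^a)$ as the library in this window, and let

$$X_{j+1}=\big(y(x,E_j,G^a):\ x\in X_j,\ a\le n\big),\qquad S_{j+1}=nS_j.$$

Condition on $E_1,\dots,E_j$ and on the entire collection $A(\cdot)$. The true future $G_j$ and its copies remain independent and identically distributed. For each $x\in X_j$, Lemma A.5 applies to the map $G'\mapsto y(x,E_j,G')$. Except with probability $\beta$,

$$\max_aV_{G_j}\big(y(x,E_j,G^a)\big)\ge V_{G_j}\big(y(x,E_j,G_j)\big)-\delta.$$

Sum these failure probabilities and the mean losses (7) over the $S_j$ entries. On average over the construction,

$$W_{j+1}\ge W_j-\delta-2S_j\beta=W_j-2\varepsilon/J.$$

Fix an outcome of the construction that satisfies this inequality. The invariant then holds for $j+1$.

After $J$ windows, the total loss is at most $2\varepsilon$. All sample sizes and accuracies are bounded in terms of $\lambda$ and $\varepsilon$, so Proposition A.3 gives the stated budget. $\square$

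**Independent stages.** Let $k=\lceil3\lambda/\varepsilon\rceil$. For every fixed $Z$, the shift $F\cap Z$ is independent across stages and has mean size at most $\lambda$. Proposition A.6 supplies a library $L(Z)$ with expected gap at most $\varepsilon/(3(k+1))$ on $F\cap Z$.

Apply Lemma A.4 with accuracy $\varepsilon/3$. The sets $Z_r$ do not depend on the realization of $F$, so

$$\mathbb E\,\mathrm{gap}_L(F)\le\Pr(|F|>k)+\frac\varepsilon3+\sum_{r=0}^k\mathbb E\,\mathrm{gap}_{L(Z_r)}(F\cap Z_r)\le\varepsilon.$$

Each $Z_r$ has size $H^{O_{\lambda,\varepsilon}(1)}$. The budget is therefore at most $e^{C\psi(H)}$.

**Bounded total correlation.** Let $P$ be the law of $F$, and let $Q$ be the product of its stage marginals. Both have the same mean number of blockers. Choose a library with expected gap at most $\varepsilon'$ under $Q$.

The event $D=\{\mathrm{gap}_L>\varepsilon/2\}$ has $Q(D)\le2\varepsilon'/\varepsilon$. The data-processing inequality gives

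$$P(D)\ln\frac{\varepsilon}{2\varepsilon'}\le\mathrm{KL}(P\,\|\,Q)+\ln2\le\kappa+\ln2.$$

For sufficiently small $\varepsilon'=\varepsilon'(\kappa,\varepsilon)$, we get $P(D)\le\varepsilon/2$. The expected gap under $P$ is then at most $\varepsilon$. $\square$

### A.8 Proofs of Theorem 3 and Proposition 5

**Upper bound in Theorem 3.** Build a tree of sets of page–action pairs, with root $\emptyset$. At node $E$, fix an optimal policy $\pi_E$ for the environment in which $E$ is blocked at every stage. If $|E|<k$, create a child $E\cup\{e\}$ for each pair $e$ that $\pi_E$ uses from $\mu$ with probability greater than $\varepsilon/k$.

Each node has at most $kH/\varepsilon$ children, so there are at most $2(kH/\varepsilon)^k$ nodes. Let $L$ contain the actions of all their policies.

Given a set $F$ of at most $k$ blocked pairs, descend from the root while some child is contained in $F$. At the final node $E\subseteq F$, the policy $\pi_E$ meets $F$ with probability at most $\varepsilon$. Hence

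$$V_F^L(\mu)\ge V_E(\mu)-\varepsilon\ge V_F(\mu)-\varepsilon.$$

**Lower bound in Theorem 3.** Take an initial hub and $n$ other pages, each with one action that returns to the hub. For every $k$-subset $D$ of these pages, the hub has an action $\omega_D$ that moves to a uniform page outside $D$. Reaching the final stage pays $1$. If the return actions of $D$ are blocked, always choosing $\omega_D$ has value $1$.

An episode contains $T=\lfloor H/2\rfloor$ round trips. Suppose the budget is at most $\frac12\binom nk$. By averaging, some $\omega_D$ is missing at the start of at least $T/2$ round trips.

Block the return actions of this $D$. Every other hub action enters $D$ with probability at least $1/n$. The library's value is therefore at most

$$(1-1/n)^{T/2}\le e^{-2\varepsilon}<1-\varepsilon.\qquad\square$$

**Proof of Proposition 5.** In each episode, let $\widehat F\subseteq F$ be the part of the shift discovered so far. Follow an optimal policy for $V^L_{\widehat F}$. If its next action is blocked, record the blocker and give up.

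Let $p$ be the conditional probability of this event. The conditional expected payoff of the episode is at least

$$V^L_{\widehat F}(\mu)-p\ge V_F^L(\mu)-p.$$

There are at most $k$ discoveries, so these probabilities have expected sum at most $k$. Summing over the $K$ episodes proves the proposition. $\square$
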